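# When Automated Fact-Checking Must Backfire: A Sharp Informativeness Bound and a Small-Cost Square Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Cao showed that a free, error-prone fact-checking tool can make a correct cascade less likely. Their proof requires that the tool fully displace perfect manual checking, which costs $K$, and that the informativeness $p$ of truthful articles lie below a bound $\bar p$. We strengthen this result within their symmetric model. If $p\le\bar p$, every finite set of tools with two-sided errors that is used at all harms an interval of article reliabilities. This bound is sharp: if $p>\bar p$, sufficiently accurate free tools harm none. However, free tools with both error rates in $[c(K)K,K)$ backfire for every $p$ and every admissible distribution of priors, where $c(K)<1$ and $c(K)\to0$ as $K\to0$. Finally, for uniformly distributed reliability and a fixed ratio of error rates, we find the accuracy threshold for average welfare as $K\to0$, with its exact constant. Agents adopt the tool at errors of order $K$, whereas the break-even error is of order $K^2$.

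## I. Introduction

A reader who doubts a post can have an AI assistant judge it in seconds. She may then skip a more careful investigation, and later readers see only her reaction. Before building in such an assistant, a platform would like to know which tools can leave the crowd worse informed, and how accurate is accurate enough.

Sequential social learning [1]–[3] gives a framework for these questions. It has been extended to costly information [4] and to the inspection of fake news [5]. More informative signals need not improve its outcome [6], [7], and the division of accuracy between the two states matters [8]. Recent papers study a shared AI verdict [9], public verification rewarded by a bounty [10], and AI advice that crowds out a single agent's own information [11].

The closest work is that of Liu and Cao [12], whose model we use. Their Proposition 2(d) proves a welfare loss at intermediate reliabilities when $p<\bar p$ and every checking agent prefers the tool. Their Proposition 3 states a counterpart for the case where both methods are used, with the proof deferred. They find net welfare gains and an accuracy threshold by simulation. They leave open an analytic description of that threshold, the best balance between the two error rates, and the case of more than two methods.

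We obtain three main results under their symmetry assumption.

1. Theorem 1 treats any finite set of tools with two-sided errors, free or costly. It shows that $p\le\bar p$ is necessary and sufficient for every adopted tool to backfire.
2. Theorem 2 removes the condition on $p$ for free tools whose error rates both lie in a window below $K$. As $K\to0$, the window covers all but a vanishing fraction of the tools considered in [12, Proposition 2].
3. Theorem 3 gives the leading term of the error averaged over a uniform reliability, for small costs and small error rates. For a fixed ratio of error rates, it places the break-even error at an explicit multiple of $K^2$ as $K\to0$.

Our basic techniques are standard. The convergence argument follows [3]. Bounding errors through terminal odds goes back to Wald [13] and is also used in [10]. Unanimous histories are analyzed in, e.g., [14].

## II. The Model

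### A. News and Fact-Checking

We recall the model of [12], including its symmetry Assumption 2. An article is truthful ($T$) with probability $r\in(0,1)$, its *reliability*, and fake ($F$) otherwise. A truthful article reports a binary state correctly with probability $p\in(1/2,1)$. A fake one reports each state with probability $1/2$.

Agents $t=1,2,\dots$ have independent private priors $b_t$ on the state. Their distribution function $H$ is continuous and strictly increasing on $[0,1]$, with $H(1-x)=1-H(x)$. Agent $t$ sees the report, $r$, and the history $\mathcal H_{t-1}$ of actions. She likes ($L$) or dislikes ($D$) the article, and earns $1$ for liking a truthful article or disliking a fake one.

Before acting, she may privately use one *method* from a finite menu. A method $(\kappa,e_1,e_2)$ costs $\kappa\ge0$, rejects a truthful article with probability $e_1$, and passes a fake one with probability $e_2$. Verdicts are independent given the veracity. We assume $2\kappa+e_1+e_2<1$, since other methods are never worth using.

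*Manual checking* is $\mathcal M_H=(K,0,0)$ with $K\in(0,1/2)$. A *tool* is a method with $e_1,e_2>0$, and it is *free* if $\kappa=0$. Ties go first to not checking, then to $\mathcal M_H$, and then follow a fixed order of the tools.

### B. The Individual Decision Problem

By symmetry, the dynamics do not depend on the report, so we let $b_t$ be the prior on the reported state. Before checking, agent $t$ assigns odds $y=z_{t-1}\beta_t$ to truthfulness, where
$$z_t=\frac r{1-r}\,\frac{\mathbb P_T[\mathcal H_t]}{\mathbb P_F[\mathcal H_t]},\qquad \beta_t=2\big(pb_t+(1-p)(1-b_t)\big).$$
The distribution function $B$ of $\beta_t$ is continuous, with support $[\underline\beta,\bar\beta]=[2(1-p),2p]$.

After multiplication by $1+y$, her expected loss is $1$ if she likes unchecked and $y$ if she dislikes unchecked. It is $\kappa(1+y)+e_1y+e_2$ if she follows the verdict of a method. A method therefore beats both unchecked actions exactly when $a_2<y<1/a_1$, where
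$$a_1=\frac{\kappa+e_1}{1-\kappa-e_2},\qquad a_2=\frac{\kappa+e_2}{1-\kappa-e_1}.$$
Both numbers lie in $(0,1)$, and for $\mathcal M_H$ both equal $k:=K/(1-K)$. Given a menu, the agent checks exactly on $(y_-,y_+)$, where $y_-=\min a_2$ and $y_+=\max 1/a_1$ over its methods.

The loss of a tool minus that of $\mathcal M_H$ is affine in $y$. It is negative at $k$ iff $a_2<k$, and negative at $1/k$ iff $a_1<k$. We call a tool *adopted* if $\min(a_1,a_2)<k$, and *preferred* if $\max(a_1,a_2)<k$. Alongside $\mathcal M_H$, a tool that is not adopted is never used, and a preferred tool displaces $\mathcal M_H$ entirely. Regime (iii) of [12] consists of the preferred free tools with $e_1>e_2$.

### C. Learning Dynamics

Let $G_v(z)$ be the probability of a dislike at public odds $z$ under veracity $v$. It is continuous in $z$. A dislike and a like lead, respectively, to
$$z^D=z\,\frac{G_T(z)}{G_F(z)},\qquad z^L=z\,\frac{1-G_T(z)}{1-G_F(z)}.$$
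Put $\eta=G_F-G_T$. This is the sum over methods of $1-e_1-e_2$ times the probability that the method is used. Hence $\eta\ge0$, and $\eta>0$ exactly on
$$(\underline z,\bar z):=(y_-/\bar\beta,\ y_+/\underline\beta).$$
This interval contains $1$, and outside it the odds are frozen.

**Lemma 1.** *Almost surely, $z_t$ converges to some $z_\infty\in[0,\underline z]\cup[\bar z,\infty]$.*

*Proof.* Under $\mathbb P=r\mathbb P_T+(1-r)\mathbb P_F$, the posterior $\mu_t=z_t/(1+z_t)$ is a bounded martingale. It converges a.s. and in $L^1$. Since
$$\mathbb E\big[|\mu_{t+1}-\mu_t|\ \big|\ \mathcal H_t\big]=2\mu_t(1-\mu_t)\eta(z_t),$$
continuity and bounded convergence give $\mu_\infty(1-\mu_\infty)\eta(z_\infty)=0$ a.s. ∎

As in [12], a *$D$ cascade* means $z_\infty\le\underline z$, and an *$L$ cascade* means $z_\infty\ge\bar z$.

**Lemma 2.** *Let $y^\circ\in(0,y_+]$, and suppose that every checking agent with odds below $y^\circ$ uses a tool. For each $\hat z<y^\circ/\underline\beta$, the probability $\mathbb P_T[D\text{ cascade}]$ is bounded away from zero over initial odds in $(0,\hat z]$.*

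The proof is in Appendix A.

*Mirror symmetry.* Exchanging $T$ with $F$ and $L$ with $D$ replaces $(z,\beta)$ by $(1/z,1/\beta)$ and swaps the two error rates. Like that of $\beta$, the law of $1/\beta$ is continuous, and its support is a compact interval in $(0,\infty)$ with $1$ in its interior. Every argument that uses only these properties has a *mirror image*.

## III. Problem of Welfare Change

### A. Welfare and Its Bounds

Welfare $W$ is the probability of a correct cascade. Writing $z=r/(1-r)$ for the initial odds, we have
$$1-W=\frac{Q(z)}{1+z},\qquad Q(z):=z\,\mathbb P_T[D\text{ cascade}]+\mathbb P_F[L\text{ cascade}].$$
The mirror image of $Q(z)$ is $zQ(1/z)$. Conditioning on the first action gives
$$Q(z)=G_F(z)\,Q(z^D)+(1-G_F(z))\,Q(z^L),\tag{1}$$
where $Q(0)=0$ and terms of weight zero are omitted.

For $m,n\in(0,1)$, let
$$\chi_{m,n}(z)=\frac{m(1-n)+n(1-m)z}{1-mn}.$$
This is the affine function that agrees with $\min(z,1)$ at $m$ and at $1/n$.

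**Lemma 3.** *For every menu:*

*(a) $Q(z)\le\min(z,1)$, strictly iff $z\in(\underline z,\bar z)$. Moreover, $Q(z)\le\underline z+z/\bar z$.*

*(b) $Q(z)\le zG_T(z)+1-G_F(z)$.*

*(c) If the process started at $z$ stays in $[m,1/n]$ a.s., then $Q(z)\ge\chi_{m,n}(z)$.*

*Proof.* The limit $\mu_\infty$ is the posterior given the whole history, and the cascade selects the more likely veracity. Thus $1-W=\mathbb E[\min(\mu_\infty,1-\mu_\infty)]$, and no other guess based on the history errs less often. Using the first action as the guess gives (b).

Next, $\chi_{m,n}(z_t)/(1+z_t)$ is affine in $\mu_t$, so it is a bounded martingale. The function $\chi_{m,n}$ is strictly below $\min(z,1)$ on $(m,1/n)$, and weakly above it elsewhere. This gives (c). With Lemma 1, it also gives $Q\le\chi_{\underline z,1/\bar z}$. Part (a) follows, since $\chi_{m,n}(z)\le m+nz$ and $Q=\min(z,1)$ at frozen odds. ∎

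### B. The Manual Benchmark

Write $Q_H$ for $Q$ under the menu $\{\mathcal M_H\}$. Lemma 3(b) gives the continuous upper bound
$$Q_H(z)\le U(z):=zB(k/z)+1-B\big(1/(kz)\big).\tag{2}$$

Define two maps on $[0,\infty)$, both fixing $0$, by
$$S_D(w)=wB(1/w),\qquad S_L(w)=w(1-B(w)).$$
Their iterates decrease to limits $\varphi_D(w)\le1/\bar\beta$ and $\varphi_L(w)\le\underline\beta$, since the limits are fixed points.

For $z\le1/(k\bar\beta)$, nobody likes unchecked. Then $G_F=1$, a like proves truthfulness, and $z^D=kS_D(z/k)$. A wrong cascade arises only if the article is truthful and everybody dislikes it. Along that history, $z\prod_tG_T(z_t)=\lim_t z_t$. This and its mirror image give
$$Q_H(z)=k\,\varphi_D(z/k)\ \text{ for } z\le\frac1{k\bar\beta},\qquad Q_H(z)=kz\,\varphi_L\Big(\frac1{kz}\Big)\le kz\underline\beta\ \text{ for } z\ge\frac k{\underline\beta}.\tag{3}$$

Let $r_D,r_L,\hat r_L,\hat r_D$ be the reliabilities with odds $k/\bar\beta$, $1/(k\underline\beta)$, $k/\underline\beta$, $1/(k\bar\beta)$, respectively. These are the manual thresholds of [12]. The interval $[\hat r_L,\hat r_D]$ is nonempty exactly when
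$$p\le\bar p:=\frac1{1+k^2},$$
and on it $U=Q_H=0$.

### C. Problem Setup

For a finite set $\mathbb A$ of tools, let
$$\Delta W=W(\{\mathcal M_H\}\cup\mathbb A)-W(\{\mathcal M_H\}).$$
We say that $\mathbb A$ *backfires* if $\Delta W<0$ on a nonempty open interval of reliabilities. As in [12], $\overline W$ denotes the average of $W$ over $r$ uniform on $(0,1)$. We ask when tools backfire, and when they raise $\overline W$.

## IV. Analysis

### A. The Exact Role of Informativeness

**Theorem 1.** *Let $\mathbb A$ be a finite set of tools.*

*(a) For $r\notin(r_D,r_L)$, we have $\Delta W\ge0$, strictly iff the first agent checks with positive probability.*

*(b) If $p\le\bar p$, then $\mathbb A$ backfires iff it contains an adopted tool. For $r\in[\hat r_L,\hat r_D]$, we have $\Delta W<0$ if the first agent uses a tool with positive probability, and $\Delta W=0$ otherwise.*

*(c) If $p>\bar p$, there is $\varepsilon_0=\varepsilon_0(K,p,H)>0$ such that $\Delta W\ge0$ for all $r$ whenever $\mathbb A$ contains a free tool with $e_1,e_2<\varepsilon_0$. The inequality is then strict wherever the first agent checks with positive probability.*

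*Proof.* (a) Here $Q_H=\min(z,1)$, so Lemma 3(a) applies.

(b) Without an adopted tool, behavior is unchanged. Now let $r\in[\hat r_L,\hat r_D]$, so that $[z\underline\beta,z\bar\beta]\subseteq[k,1/k]$. If the first agent a.s. uses no tool, she checks manually and reveals the veracity, so $\Delta W=0$.

Otherwise some tool strictly beats $\mathcal M_H$ at some $y^\circ\in(z\underline\beta,z\bar\beta)$. The difference of their losses is affine, so the tool beats $\mathcal M_H$ on all of $(0,y^\circ]$ or on all of $[y^\circ,\infty)$. By mirror symmetry, assume the former. Lemma 2 bounds $Q$ for the enlarged menu away from zero near $z$. Since $U$ is continuous and $U(z)=0$, (2) gives $\Delta W<0$ on a neighborhood of $r$.

An adopted tool strictly beats $\mathcal M_H$ near $y=k$ or near $y=1/k$. The preceding case therefore occurs at $r=\hat r_L$ or at $r=\hat r_D$.

(c) Choose $\hat z$ with $1/(k\bar\beta)<\hat z<k/\underline\beta$. For the menu $\{\mathcal M_H\}$, apply Lemma 2 with $y^\circ=k$ on $z\le\hat z$, and its mirror image on $z\ge\hat z$. It follows that $1-W(\{\mathcal M_H\})$ has a positive lower bound on $[r_D,r_L]$. With the free tool available, Lemma 3(a) gives
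$$1-W\le(1-r)\underline z+r/\bar z\le\max(a_1,a_2).$$
This is below the manual bound when $e_1,e_2$ are small. Part (a) covers the other reliabilities. ∎

Part (b) contains [12, Proposition 2(d)] and proves [12, Proposition 3(d)]. Part (a) proves net gains outside the manual checking range, as seen in their simulations.

For a single free tool, write $Q_A$ for $Q$. In this case
$$a_1z\le z^D,\qquad z^L\le z/a_2,\qquad Q_A(z)\le\min(z,\,1,\,a_2+a_1z).\tag{4}$$
If $z\le1/(a_1\bar\beta)$, nobody likes unchecked. With $x=B(a_2/z)$, we then have
$$G_T=1-(1-e_1)(1-x),\qquad z^D=z\,h(x),\qquad h(x):=\frac{1-(1-e_1)(1-x)}{1-e_2(1-x)},\tag{5}$$
and a like leads to $z/a_2$. The function $h$ is strictly increasing, with $h(x)\ge x$ and $h(1)=1$.

**Remark 1.** By (4) and Lemma 3(c), $Q_A>a_1a_2/\bar\beta$ on $(\underline z,\bar z)$, whatever $H$ is. This has two consequences for a preferred free tool.

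First, by (2), it lowers welfare at $r=1/2$ whenever $\mathbb P[\beta\notin(k,1/k)]\le a_1a_2/2$. So $\varepsilon_0$ must depend on $H$.

Second, the loss at each $r\in(\hat r_L,\hat r_D)$ survives sufficiently small manual error rates $\delta_1,\delta_2$. The tool still displaces the manual method. Without the tool, the first agent still checks a.s., so Lemma 3(b) gives $Q\le\delta_1z+\delta_2$.

### B. Backfiring at Every Level of Informativeness

When $p>\bar p$, manual checking errs with positive probability at every reliability. We must then compare two positive error probabilities.

**Theorem 2.** *Consider a preferred free tool, and put*
$$\lambda=\frac{\min(a_1,a_2)}k,\qquad \varepsilon=\min(e_1,e_2),\qquad \theta=\frac{2k}{1+2k-k^2}.$$
*Suppose that, for some integer $N\ge1$,*
$$\lambda^N\ge\theta\qquad\text{and}\qquad\lambda\big(1-(1-\varepsilon)^N\big)\ge\theta.\tag{6}$$
*Then the tool backfires for every $p\in(1/2,1)$ and every $H$ as in Section II.*

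*In particular, for each $K\in(0,1/2)$ there is $c(K)\in(0,1)$ such that this conclusion holds for all free tools with $e_1,e_2\in[c(K)K,K)$. One can take $c(K)\to0$ as $K\to0$.*

*Proof idea.* Suppose one action can carry the odds far beyond a cascade boundary. This requires that few agents skip checking, and manual checking then beats the tool at one of finitely many related reliabilities. If no action can do so, Lemma 3(c) bounds the tool's error from below, and manual checking wins just above $\hat r_L$. Appendix B gives the full proof.

For the cost $K=0.3$ used in [12], condition (6) holds with $N=3$ whenever $e_1,e_2\in[0.27,0.3)$. Indeed, $\theta=21/41<0.513$, while the two left sides exceed $0.64$ and $0.52$.

### C. The Accuracy Threshold for Average Welfare

Define
$$C_D=\int_0^\infty\varphi_D(w)\,dw,\qquad C_L=\int_0^\infty\varphi_L(w)\,dw,$$
$$\psi(w)=\varphi_D(w)+w\,\varphi_L(1/w),\qquad J(\gamma)=\int_0^\infty\frac{\psi(\gamma z)}{(1+z)^3}\,dz.$$
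These depend only on $p$ and $H$. The functions $\varphi_D,\varphi_L$ equal $w$ near $0$, and vanish for $w\ge1/\underline\beta$ and $w\ge\bar\beta$, respectively. So $C_D,C_L\in(0,\infty)$.

Also, $\psi(w)\le2\min(w,1)$, and $\psi(w)=1$ for $w\ge1/\underline\beta$. Hence $J$ is bounded, $J(\gamma)\to0$ as $\gamma\to0$, and $J_0:=\inf_{\gamma\ge1}J(\gamma)>0$.

**Theorem 3.** *Fix $p$ and $H$.*

*(a) As $K\to0$, we have $1-\overline W(\{\mathcal M_H\})\sim(C_D+C_L)K^2$.*

*(b) For a free tool $\mathcal M_A$, as $e_1\to0$ and uniformly in $e_2\in(0,e_1]$,*
$$1-\overline W(\{\mathcal M_A\})\sim e_2\,J\Big(\frac{e_1}{e_2}\Big)+e_2\,J\Big(\frac{e_1^2}{e_2}\Big)+C_L\,e_1^2.\tag{7}$$

*Proof idea.* Manual checking fails only for $r$ within $O(K)$ of $0$ or $1$, and there with probability $O(K)$. The tool errs at every reliability. Near a cascade boundary, its rescaled dynamics converge to $S_D$ or $S_L$. Appendix C gives the full proof.

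**Corollary 1 (square law).** *Fix $p$, $H$, $\gamma\ge1$ and $\delta\in(0,1)$, and let*
$$e^\star=\frac{C_D+C_L}{J(\gamma)}\,K^2.$$
*For all sufficiently small $K$, adding a free tool with $e_1=\gamma e_2$*

- *strictly raises $\overline W$ if $e_2\le(1-\delta)e^\star$;*
- *strictly lowers $\overline W$ if $(1+\delta)e^\star\le e_2\le(1-\delta)K$;*
- *has no effect if $e_2\ge K$.*

*Proof.* If $e_2\ge K$, the tool is not adopted. For preferred tools the claims follow from Theorem 3, since (7) becomes $(1+o(1))J(\gamma)e_2$.

It remains to treat a tool that is not preferred and has $e_2\le(1-\delta)K$. Since $a_2\le a_1$, we have $a_1\ge k$. Thus $e_1\ge k(1-e_2)\ge K$, and for small $K$ the tool falls in the second case.

Let $z\in[\delta/(4\gamma),\delta/(2\gamma)]$. For small $K$, the first agent's odds satisfy $a_2<y<\delta/\gamma$. Then $e_1y+e_2<K$, so she uses the tool. For small $K$ we also have $a_2<k$, and always $a_1\le\gamma a_2$. Her dislike therefore leads to $a_1z\le a_2/2<\underline z$. By (1), $Q(z)\ge e_1z\ge Kz$ on this fixed interval. The average error is at least a constant times $K$, which exceeds the manual error of order $K^2$. ∎

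**Remark 2 (the operating point).** Fix a small total error $e_1+e_2=\bar e$, with $e_2\le e_1$. The right side of (7) is at least
$$J_0e_2+C_L(\bar e-e_2)^2\ge C_L\bar e^{\,2}.$$
This bound is attained asymptotically when $e_2=o(\bar e^{\,2})$, whereas any fixed ratio $e_1/e_2$ gives order $\bar e$. Balanced accuracy alone therefore does not determine whether a tool helps. For small $K$, the tool $(e_1,e_2)=(K/2,K^3)$ raises $\overline W$. The tool $(K^{3/2},K^{3/2})$ lowers it, despite its higher balanced accuracy.

A second limit gives a closed form at every cost.

**Proposition 1.** *Fix $K$ and a free tool with $e_1=e_2=e<K$. Put $\omega=e(1-e)$. Then*
$$\lim_{p\downarrow1/2}\Delta\overline W=K^2-\frac{\omega(1+8\omega)}{4(1-\omega)}.$$
*This limit is strictly decreasing in $e$. It has exactly one zero in $(0,K)$, given by $8\omega^2+(1+4K^2)\omega=4K^2$.*

*Proof.* We take limits at almost every $r$ and use bounded convergence. The manual error tends to $0$ on $(K,1-K)$ and to $\min(r,1-r)$ outside its closure. Its average tends to $K^2$. Likewise, reliabilities outside $[e,1-e]$ contribute $e^2$ to the tool's error.

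Let $r\in(e,1/2)$ and $a=e/(1-e)$. For $p$ close to $1/2$, everybody checks at odds $z$ and $z/a$, while $az$ and $z/a^2$ are frozen. This is the classical two-state cascade chain (cf. [2], [9]). The wrong-cascade probabilities $u_T,u_F$ solve
$$u_T=e+\omega u_T,\qquad u_F=e^2+\omega u_F.$$
The error is thus $(e^2+r\omega)/(1-\omega)$. Adding the mirror range, the tool's average error tends to
$$e^2+2\int_e^{1/2}\frac{e^2+r\omega}{1-\omega}\,dr=\frac{\omega(1+8\omega)}{4(1-\omega)}.$$
The right side increases strictly from $0$, and the left side exceeds $K^2$ at $e=K$. ∎

For $K=0.3$, the zero is $e\approx0.174$.

## V. Conclusions

In the symmetric model of [12], $\bar p$ is the exact boundary beyond which sufficient accuracy makes a free tool harmless at every reliability. High informativeness gives no such protection against free tools whose two errors are just below the manual cost. For small costs and a fixed error ratio, voluntary adoption is a poor test of quality, because adoption begins at errors of order $K$ and average welfare breaks even at order $K^2$.

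Several cases remain open. Our formulas for the threshold are limits, and we do not prove that it is unique at fixed $K$ and $p$. Corollary 1 omits the narrow range $(1-\delta)K<e_2<K$. For $p>\bar p$, Theorems 1(c) and 2 do not classify all tools.

## Appendix

### A. Proof of Lemma 2

Note that $\hat z<\bar z$. We may assume that the initial odds lie in $(\underline z,\hat z]$.

An agent with odds below $y^\circ$ either dislikes unchecked or uses a tool, which has $e_1>0$. Since $B(y^\circ/\hat z)>0$, there is $\delta\in(0,1)$ with $G_T\ge\delta$ on $(0,\hat z]$.

There is also a constant $C$ with $1-G_T\le C\eta$ on $(0,\hat z]$. For $z\le y_+/\bar\beta$, nobody likes unchecked. So $1-G_T$ is at most the probability of checking, which is at most a constant times $\eta$. The remaining values of $z$ lie in a compact subset of $(\underline z,\bar z)$, where $\eta$ is bounded away from zero.

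Along the history in which everybody dislikes,
$$\delta z_t\le z_{t+1}\le(1-\eta(z_t))\,z_t.$$
The odds freeze once they are at most $\underline z$, so $z_t\ge\delta\underline z$ for all $t$. Hence
$$\sum_t\eta(z_t)\le\log\frac{\hat z}{\delta\underline z}.$$
In particular $\eta(z_t)\to0$, so this history is a $D$ cascade. Since $\log x\ge-(1-x)/\delta$ on $[\delta,1]$, its probability under $T$ is
$$\prod_tG_T(z_t)\ge\exp\Big(-\frac C\delta\sum_t\eta(z_t)\Big)\ge\Big(\frac{\delta\underline z}{\hat z}\Big)^{C/\delta}.\qquad∎$$

### B. Proof of Theorem 2

Only the tool is used, so $\underline z=a_2/\bar\beta$ and $\bar z=1/(a_1\underline\beta)$. We have $k\le\theta\le\lambda<1$, and hence $a_2/a_1\le1/\lambda\le1/k$. Put
$$m=\theta k/\bar\beta\le\underline z,\qquad n=\theta k\underline\beta\le1/\bar z.$$
Suppose, for a contradiction, that the tool does not backfire.

*Step 1: $z^D\ge m$ for every $z\in(\underline z,\bar z)$.* Suppose that $\xi_0^D<m$ for some $\xi_0$ in this interval. For $0\le j<N$, let
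$$\xi_j=(k/a_2)^j\xi_0,\qquad x_j=B(a_2/\xi_j).$$
By (4) and the first inequality in (6),
$$a_1\xi_j\le\lambda^{-j}\xi_0^D<\lambda^{1-N}m\le\lambda k/\bar\beta\le\underline z.\tag{8}$$
Thus $\xi_j<a_2/(a_1\bar\beta)\le1/(k\bar\beta)$. At $\xi_j$, nobody likes unchecked under either menu, and (5) applies. Since $x_j\le x_0$, (8) also gives
$$\xi_j^D=\xi_jh(x_j)\le\lambda^{-j}\xi_0^D<\underline z.$$
By continuity, a dislike starts a cascade at every $z$ near $\xi_j$. There, (1) gives $Q_A(z)\ge zG_T(z)$.

For $1\le j<N$, we have $U(\xi_j)=\xi_jB(k/\xi_j)=\xi_jx_{j-1}$. If $G_T(\xi_j)>x_{j-1}$, then $Q_A>U\ge Q_H$ near $\xi_j$, and the tool backfires. Therefore $G_T(\xi_j)\le x_{j-1}$, which by (5) reads
$$1-x_{j-1}\le(1-e_1)(1-x_j).$$
Iterating gives $1-x_0\le(1-e_1)^{N-1}$, so $G_T(\xi_0)\ge1-(1-\varepsilon)^N$. By the second inequality in (6),
$$\xi_0^D\ge\xi_0\,G_T(\xi_0)\ge\frac{\lambda k}{\bar\beta}\big(1-(1-\varepsilon)^N\big)\ge m.$$
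This contradicts the choice of $\xi_0$.

*Step 2: comparison just above $\hat r_L$.* The mirror image of Step 1 gives $z^L\le1/n$ on $(\underline z,\bar z)$. A process started in this interval thus stays in $[m,1/n]$. By Lemma 3(c), $Q_A\ge\chi_{m,n}$ on $(\underline z,\bar z)$.

Let $z^\circ=k/\underline\beta$, which lies in that interval. Using $nz^\circ=\theta k^2$, we obtain
$$(1-mn)\big(\chi_{m,n}(z^\circ)-k^2\big)=m(1-n)(1-k^2)-(1-\theta)k^2(1-m).$$
We have $n\le m$ because $\underline\beta\bar\beta\le1$, and $m>\theta k/2$ because $\bar\beta<2$. The right side therefore strictly exceeds
$$(1-m)\,k\,\Big[\tfrac12\theta(1-k^2)-(1-\theta)k\Big],$$
which is zero by the definition of $\theta$. So $\chi_{m,n}(z^\circ)>k^2=kz^\circ\underline\beta$. By continuity and (3),
$$Q_A(z)\ge\chi_{m,n}(z)>kz\underline\beta\ge Q_H(z)$$
on an open interval to the right of $z^\circ$. The tool backfires, which is the desired contradiction.

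*Step 3: the window.* A free tool with $e_1,e_2\in[cK,K)$ is preferred. It has $\varepsilon\ge cK$ and
$$\lambda\ge\lambda_c:=\frac{c(1-K)}{1-cK}.$$
For fixed $K$, choose $N$ with $1-(1-K)^N>\theta$. Then (6) holds for $c$ close to $1$.

For fixed $c\in(0,1)$, take $N=\lceil3/c^2\rceil$ and let $K\to0$. Then $\theta\sim2K$, while
$$\lambda_c^N\to c^N>0,\qquad \lambda_c\big(1-(1-cK)^N\big)\sim c^2NK\ge3K.$$
So (6) holds for all small $K$. Since $c$ was arbitrary, we can take $c(K)\to0$. ∎

### C. Proof of Theorem 3

The substitution $z=r/(1-r)$ gives
$$1-\overline W=\int_0^\infty\frac{Q(z)}{(1+z)^3}\,dz.\tag{9}$$

*Proof of (a).* For small $K$ we have $p\le\bar p$, and $Q_H=0$ on $[k/\underline\beta,1/(k\bar\beta)]$. Use (3), with $z=kw$ below this interval and $z=1/(kw)$ above it. This yields
$$1-\overline W(\{\mathcal M_H\})=k^2\int_0^\infty\frac{\varphi_D(w)+\varphi_L(w)}{(1+kw)^3}\,dw.$$
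Dominated convergence and $k\sim K$ give the claim. ∎

Part (b) needs the behavior of a free tool near the cascade boundaries.

**Lemma C.1.** *The functions $\varphi_D,\varphi_L$ are continuous on $(0,\infty)$. Along any sequence with $e_1,e_2\to0$ and $w\to w^*\in(0,\infty)$,*
$$Q_A(a_2w)/a_2\to\varphi_D(w^*),\qquad Q_A(w/a_1)\to w^*\varphi_L(1/w^*).$$

*Proof.* By mirror symmetry, it suffices to treat $\varphi_D$ and the first limit. Eventually (5) applies at and below $a_2w$. After $t$ dislikes the odds are $a_2w_t$, where
$$w_t=S^t(w),\qquad S(u)=u\,h(B(1/u)).$$
We have $S_D(u)\le S(u)\le u$, and $S\to S_D$ uniformly on bounded sets. With $b=1/\bar\beta$, the fixed points of both maps form $[0,b]$. So $w_t$ decreases to some $w_\infty\le b$. For each fixed $t$, $w_t\to S_D^t(w^*)$ along the sequence.

We first show that $w_\infty\to\varphi_D(w^*)$. If $\varphi_D(w^*)<b$, choose $t$ with $S_D^t(w^*)<b$. Eventually $w_t<b$, so $w_\infty=w_t\to S_D^t(w^*)=\varphi_D(w^*)$.

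If $\varphi_D(w^*)=b$, fix a small $\delta>0$ and choose $t$ with $b\le S_D^t(w^*)<b+\delta$. Eventually $|w_t-b|<\delta$. Any later jump below $b$ starts in $[b,b+\delta]$, so
$$b\ge w_\infty\ge\min\Big\{b-\delta,\ \min_{[b,b+\delta]}S_D\Big\}.$$
The right side tends to $b$ as $\delta\to0$, which proves the convergence. The same two cases with $S=S_D$ prove that $\varphi_D$ is continuous.

Now let $\pi_t$ be the $\mathbb P_F$-probability that the first like follows exactly $t$ dislikes. Such a like requires $w_t>b$, and it moves the odds to $w_t$. Splitting histories by the time of the first like gives
$$Q_A(a_2w)=a_2w_\infty\Big(1-\sum_t\pi_t\Big)+\sum_t\pi_t\,Q_A(w_t).$$
By the definition of the odds, $\pi_tw_t$ equals $a_2w$ times the $\mathbb P_T$-probability of the same event. Hence $\sum_t\pi_tw_t\le a_2w$ and $\sum_t\pi_t\le\bar\beta a_2w\to0$. By (4),
$$\sum_t\pi_t\,Q_A(w_t)\le\sum_t\pi_t(a_2+a_1w_t)\le a_2w(\bar\beta a_2+a_1)=o(a_2).$$
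The first limit follows. ∎

*Proof of (b).* Let $s=e_2+e_1^2$. The right side of (7) is at least a positive constant times $s$, so it suffices to show that the two sides differ by $o(s)$. Passing to subsequences, we may assume
$$e_1/e_2\to\gamma\in[1,\infty],\qquad e_1^2/e_2\to\sigma\in[0,\infty].$$
Note that $a_i\sim e_i$. We split (9) into three ranges.

*Low range, $z<a_2/\underline\beta$.* Since $Q_A\le z$, this contributes $O(a_2^2)=o(s)$.

*High range, $z>1/(a_1\bar\beta)$.* With $z=1/(a_1u)$, the contribution is
$$a_1^2\int_0^{\bar\beta}\frac{u\,Q_A\big(1/(a_1u)\big)}{(1+a_1u)^3}\,du.$$
By Lemma C.1 and bounded convergence, this equals $(C_L+o(1))e_1^2$.

*Middle range.* Here everybody checks, so (1) gives $Q_A(z)=R(za_1/a_2)$, where
$$R(w):=e_2\,Q_A(w/a_1)+(1-e_2)\,Q_A(a_2w).$$
By Lemma C.1, $R(w)=e_2(\psi(w^*)+o(1))$ whenever $w\to w^*\in(0,\infty)$. Each fixed $z>0$ eventually lies in the middle range. We claim that
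$$Q_A(z)=e_2\,\psi(ze_1/e_2)+e_2\,\psi(ze_1^2/e_2)+o(s).\tag{10}$$

If $\gamma<\infty$, then $\sigma=0$ and the second term is $o(e_2)$. The limit for $R$ and the continuity of $\psi$ give (10).

If $\gamma=\infty$, then eventually $\psi(ze_1/e_2)=1$, a first like starts a cascade, and $a_1z$ lies in the middle range. Thus
$$Q_A(z)=e_2+(1-e_2)R(w'),\qquad w'=za_1^2/a_2.$$
It remains to check that $R(w')=e_2\psi(ze_1^2/e_2)+o(s)$.

- If $0<\sigma<\infty$, this is the limit for $R$.
- If $\sigma=0$, then $w'\to0$, and (4) gives $R(w')\le e_2(a_2+w')+a_2w'=o(e_2)$. The term with $\psi$ is also $o(e_2)$.
- If $\sigma=\infty$, then (4) gives $R(w')\le e_2+a_2+a_1^3z=o(e_1^2)$. The term with $\psi$ is at most $2e_2=o(e_1^2)$.

This proves (10). Throughout the middle range, (4) gives
$$Q_A(z)\le e_2+a_2+a_1^2z\le Cs(1+z)$$
for a constant $C$. The two terms with $\psi$ sum to at most $4s$. We may therefore divide (10) by $s$ and apply dominated convergence with weight $(1+z)^{-3}$. The middle range contributes
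$$e_2J(e_1/e_2)+e_2J(e_1^2/e_2)+o(s).$$
Adding the three ranges proves (7). ∎
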